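\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\KL}[2]{\mathrm{D}(#1 \,\|\, #2)}
\newcommand{\Xent}{\mathrm{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ifn}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ps}{P_{\cA}^{*}}
\newcommand{\Psn}{P_{\cA}^{*n}}

\title{Sharp finite-sample Sanov bounds\\ without the Pythagorean theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the finite-sample extension of Sanov's theorem in \citet{Bal20}.
One comparison on the product space yields both the bound for convex sets and the equality for linear families.
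It replaces the Pythagorean theorem for I-projections, together with the differentiation and the structure theory of projections on which that theorem rests.
\end{abstract}

\vspace{1em}
How likely is the empirical distribution of $n$ independent draws from $P$ to land in a given convex set?
The sharp answer involves the member of the set closest to $P$, and is usually derived from the geometry of that projection.
Here we derive it directly from the definition of the projection, using the fact that $x \ln x - x$ decreases as $x$ moves toward $1$.

\section{Setup}

Fix $n \geq 1$ and a distribution $P$ on a measurable space $\cX$ whose points are measurable.
Relative entropy is $\KL{Q}{P} := \E_Q [\ln \frac{dQ}{dP}] \geq 0$, with value $+\infty$ unless $Q \ll P$.
Cross entropy is $\Xent(Q,P) := \E_{x \sim Q} [-\ln P(\{x\})] \in [0,\infty]$.
An \emph{I-projection} $\Ps$ is a minimizer of $\KL{\cdot}{P}$ over a set $\cA$ of distributions.
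Statements that mention it presuppose that it exists.

A sample $y \in \cX^n$ has empirical measure $\hat{\mu}_y := \frac1n \sum_i \delta_{y_i}$, written $\hat{P}_n$ when $y \sim P^n$.
For a set $\cB$ of distributions, put
\[
E_{\cB} := \{ y : \hat{\mu}_y \in \cB \}, \qquad
p_{\cB} := P^n(E_{\cB}) = \Pr(\hat{P}_n \in \cB), \qquad
\mu_{\cB} := P^n(\,\cdot \mid E_{\cB}).
\]
We consider only sets for which $E_{\cB}$ is measurable, and take $p_{\cB} > 0$ whenever we condition.
The law $\mu_{\cB}$ is exchangeable, so its one-coordinate marginal is $\omega_{\cB} = \E_{y \sim \mu_{\cB}} [\hat{\mu}_y]$.

We use the following chain rule. If $\nu \ll Q^n$ is an exchangeable distribution with marginal $\rho$, then
\begin{equation}
\label{eq:chain}
\KL{\nu}{Q^n} = n \KL{\rho}{Q} + \KL{\nu}{\rho^n} .
\end{equation}
Indeed, $\prod_i \frac{d\rho}{dQ}(y_i)$ is positive $\nu$-almost surely, so $\nu \ll \rho^n$ and
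$\ln \frac{d\nu}{dQ^n} = \sum_i \ln \frac{d\rho}{dQ}(y_i) + \ln \frac{d\nu}{d\rho^n}$.
Integrate against $\nu$; each term, being a log-likelihood ratio, has an integrable negative part.

\paragraph*{Linear families and convex sets.}
A \emph{linear family} is a set $\{ Q : \E_Q [f_j] = \alpha_j, \ j = 1, \dots, k \}$, where the $f_j$ are measurable real functions and the $\alpha_j$ are real numbers.
For convex $\cA$, the proof in \citet{Bal20} takes convexity to include $\omega_{\cB} \in \cA$ for all $\cB \subseteq \cA$.
We need only a weaker property:
\begin{equation}
\label{eq:M}
\text{every $\cB \subseteq \cA$ with $p_{\cB} > 0$ has a subset $\cC$ with $p_{\cC} > 0$ and $\omega_{\cC} \in \cA$.}
\tag{M}
\end{equation}
This is automatic in each of the following cases.
\begin{itemize}
\item $\cX$ is countable. Take $\cC = \{\hat{\mu}_y\}$ for some $y \in E_{\cB}$ of positive probability. Then $\omega_{\cC} = \hat{\mu}_y$.
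\item $\cA$ is closed under integral mixtures. Take $\cC = \cB$.
\item $\cA$ is a linear family. Take $\cC = \{ Q \in \cB : \max_j \E_Q |f_j| \leq K \}$ with $K$ large enough that $p_{\cC} > 0$. Under $\omega_{\cC}$, each $f_j$ is integrable with mean $\alpha_j$.
\end{itemize}
On uncountable spaces the upper bounds involving $\Ps$ are false if \eqref{eq:M} is simply omitted.\footnote{Let $P$ be uniform on $[0,1]$, let $U$ be uniform on $[0,\frac12]$, and let $\cA$ be the convex hull of $U$ and all finitely supported distributions. Then $p_{\cA} = 1$ and $\Ps = U$, so the bounds would imply $0 \leq -\ln 2$.}

\section{Main results}

The two statements below are Theorems 2 and 3 of \citet{Bal20}, with the meaning of convexity made explicit.

\subsection{The bound at the I-projection}

\begin{theorem}
\label{thm:proj}
Let $\cA$ be a convex set satisfying \eqref{eq:M}, and let $\cB \subseteq \cA$. Then
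\[
\frac1n \ln \Pr(\hat{P}_n \in \cB) \leq - \KL{\Ps}{P} - \frac1n \KL{\mu_{\cB}}{\Psn} .
\]
The two sides are equal whenever $\cA$ is a linear family.
\end{theorem}

\subsection{Arbitrary sets}

\begin{theorem}
\label{thm:general}
For every set $\cA$ of distributions with $p_{\cA} > 0$,
\begin{equation}
\label{eq:exact}
\frac1n \ln \Pr(\hat{P}_n \in \cA) = - \KL{\omega_{\cA}}{P} - \frac1n \KL{\mu_{\cA}}{\omega_{\cA}^n}
\end{equation}
and
\begin{equation}
\label{eq:sandwich}
- \sup_{Q \in \cA} \Xent(Q,P) \;\leq\; - \Xent(\omega_{\cA},P) \;\leq\; \frac1n \ln \Pr(\hat{P}_n \in \cA) \;\leq\; - \KL{\omega_{\cA}}{P} .
\end{equation}
If $\cA$ is convex and satisfies \eqref{eq:M}, then also $- \KL{\omega_{\cA}}{P} \leq - \KL{\Ps}{P}$.
\end{theorem}

The original statement assumes convexity for the leftmost inequality in \eqref{eq:sandwich}. It is not needed there.

\section{Discussion}

Theorem \ref{thm:proj} is the average of a bound that holds sample by sample.

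\begin{lemma}
\label{lem:pointwise}
Let $\cA$ be a convex set satisfying \eqref{eq:M}, with $p_{\cA} > 0$. Then $I := \KL{\Ps}{P}$ is finite, and
\[
h(y) := e^{-nI} \prod_{i=1}^n \frac{d\Ps}{dP}(y_i) \;\geq\; 1
\qquad \text{for $P^n$-almost every $y \in E_{\cA}$.}
\]
If $\cA$ is a linear family, then $h = 1$ almost everywhere on $E_{\cA}$.
\end{lemma}

The idea of the proof is that, by \eqref{eq:chain}, $\Psn$ is closest to $P^n$ among all exchangeable laws with marginal in $\cA$.
Moving $h$ toward $1$ and renormalizing would give a closer law, so no such move can keep the marginal in $\cA$.
Convexity permits adding mass on $E_{\cA}$, and linearity also permits removing it.

The inequality of Theorem \ref{thm:proj}, the identity \eqref{eq:exact}, and the use of mixture-closed (``completely convex'') sets go back to \citet{Csi84}.
The chain rule \eqref{eq:chain} is standard, and we obtain \eqref{eq:exact} from it just as \citet{Csi84} and \citet{Bal20} do.
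Pointwise bounds like Lemma \ref{lem:pointwise} are also familiar, from the method of dominating points \citep{Ney83}.
The closest versions we know are in \citet[Section 5.2]{Yu22} and \citet[Theorem 2]{GHB24}, where they come from the Pythagorean inequality.
Our contribution is the direct proof of the lemma, which we have not seen elsewhere.

The proof of Theorem \ref{thm:proj} in \citet{Bal20}, like the later treatments in \citet{Bal26a,Bal26b}, combines the chain rule with two quoted results.
The first is the Pythagorean inequality.
It is proved by differentiating relative entropy at the endpoint $\Ps$ of a segment, which means passing a limit through an integral \citep[Lemma 2.1 and Theorem 2.2]{Csi75}.
The second is the Pythagorean equality for linear families.
This takes a further argument, about the support of $\Ps$ on a finite alphabet \citep[Section 3]{CS04} or about its exponential form in general \citep[Theorem 3.1]{Csi75}.

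We keep the chain rule and dispense with both of these results.
As in the classical argument, the marginal moves along a line through $\Ps$.
But we make the move on $\cX^n$, where a step of fixed size improves the integrand at every point that it changes.
There is then no derivative to compute, zeros of the density need no separate treatment, and the equality case is the same computation with a step of the opposite sign.

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:proj}]
The $P^n$-densities of $\mu_{\cB}$ and $\Psn$ are $\ifn_{E_{\cB}} / p_{\cB}$ and $e^{nI} h$.
By Lemma \ref{lem:pointwise}, $h \geq 1$ almost everywhere on $E_{\cB}$. Hence $\mu_{\cB} \ll \Psn$ and
\[
\KL{\mu_{\cB}}{\Psn} = \E_{\mu_{\cB}} \left[ \ln \frac{1}{p_{\cB} \, e^{nI} h} \right] \leq - \ln p_{\cB} - nI .
\]
For a linear family $h = 1$ almost everywhere on $E_{\cB}$, which gives equality.
\end{proof}

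\begin{proof}[Proof of Lemma \ref{lem:pointwise}]
By \eqref{eq:M}, $\cA$ contains some $\omega_{\cC}$, and $\omega_{\cC} \leq P / p_{\cC}$. So $I < \infty$.

Suppose that $h < 1$ on a non-null part of $E_{\cA}$, or that $\cA$ is linear and $h > 1$ on a non-null part.
Choose a constant $t$, positive in the first case and negative in the second, such that $h + t$ lies between $h$ and $1$ on a non-null part of $E_{\cA}$.
Since $h(y)$ depends only on $\hat{\mu}_y$, property \eqref{eq:M} shrinks this part to a non-null set $E_{\cC}$ with $\omega_{\cC} \in \cA$.
Put
\[
M := e^{nI} P^n, \qquad g := h + t \, \ifn_{E_{\cC}} \geq 0, \qquad m := \int g \, dM > 0 .
\]
As $hM = \Psn$, normalizing $gM$ gives the exchangeable distribution
\[
\nu := \frac{gM}{m} = \frac{\Psn + (m-1) \mu_{\cC}}{m},
\qquad \text{with marginal} \qquad
\rho = \frac{\Ps + (m-1) \omega_{\cC}}{m} .
\]
Here $\rho \in \cA$: by convexity if $t > 0$ (so that $m > 1$), and by linearity if $t < 0$.
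Thus \eqref{eq:chain} gives $\KL{\nu}{P^n} \geq n \KL{\rho}{P} \geq nI = \KL{\Psn}{P^n}$.

Now let $\varphi(x) := x \ln x - x$, with $\varphi(0) = 0$.
It strictly decreases as $x$ moves toward $1$ from either side, and its minimum is $\varphi(1) = -1$.
Substituting $g = m e^{-nI} \frac{d\nu}{dP^n}$ and $h = e^{-nI} \frac{d\Psn}{dP^n}$, we get
\begin{align*}
\int \varphi(g) \, dM &= m \bigl( \KL{\nu}{P^n} - nI \bigr) + \varphi(m) \;\geq\; -1 , \\
\int \varphi(h) \, dM &= \KL{\Psn}{P^n} - nI - 1 \;=\; -1 .
\end{align*}
But $\varphi(g) < \varphi(h)$ on the non-null set $E_{\cC}$, and $g = h$ elsewhere. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Write $T := \KL{\mu_{\cA}}{\omega_{\cA}^n}$.
The $P^n$-density of $\mu_{\cA}$ is $\ifn_{E_{\cA}} / p_{\cA}$, so \eqref{eq:chain} gives
\[
- \ln p_{\cA} = \KL{\mu_{\cA}}{P^n} = n \KL{\omega_{\cA}}{P} + T .
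\]
This is \eqref{eq:exact}. It shows that $T$ is finite, and $T \geq 0$ gives the last inequality of \eqref{eq:sandwich}.

Every $y \in E_{\cA}$ satisfies $\prod_i P(\{y_i\}) \leq p_{\cA}$, and therefore
\[
- \sup_{Q \in \cA} \Xent(Q,P) \leq - \Xent(\hat{\mu}_y, P) \leq \frac1n \ln p_{\cA} .
\]
Averaging over $y \sim \mu_{\cA}$ turns the middle term into $-\Xent(\omega_{\cA},P)$, which proves the rest of \eqref{eq:sandwich}.

Finally, let $\cA$ be convex and satisfy \eqref{eq:M}.
Theorem \ref{thm:proj} with $\cB = \cA$, followed by \eqref{eq:chain} with $Q = \Ps$, gives
\[
n \KL{\omega_{\cA}}{P} + T = - \ln p_{\cA} \geq nI + \KL{\mu_{\cA}}{\Psn} \geq nI + T .
\]
Cancelling $T$ finishes the proof.
\end{proof}

\end{document}
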